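# Learning Linear Mixtures of Tree- and Graph-Dependent Sources in Polynomial Time via Variation across States

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-dependent component analysis seeks to recover latent sources, together with the graph of their conditional dependences, from an unknown linear mixture. Independent sources can be separated in polynomial time. For graph-dependent sources, existing methods minimize a nonconvex contrast or an edge count, and to our knowledge no efficient recovery guarantee is known. We give an algorithm that recovers $d$ sources to accuracy $\varepsilon$, and their Markov network exactly, from a single distribution using $(d/\varepsilon)^{O(1)}$ samples and operations. The network may be any graph of bounded degree, and its potentials are nonparametric. We assume smoothness, a Poincaré inequality, and sufficient variation of the Hessian of the log-density across states. The exponent depends on the constants in these assumptions. Each source is recovered up to scaling and mixing with its intimate neighbors, an ambiguity that no method can remove. The analysis turns a rank argument from temporal causal representation learning into a convex test whose error does not grow with the dimension.

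## 1 Introduction

Independent component analysis (ICA) recovers sources $z$ from observations $x=Az$ with unknown $A$ (Comon, 1994). For non-Gaussian independent sources, polynomial-time algorithms have been available since Frieze et al. (1996). Latent factors often interact, however, and Bach and Jordan (2003) therefore introduced tree-dependent component analysis (TCA), in which the sources follow an unknown tree-structured graphical model with unspecified potentials. Causal representation learning (CRL) has since studied general latent Markov networks (Zhang et al., 2024). A basic question has remained open even for linear mixing and trees: can the sources and their network be learned in polynomial time?

Two difficulties separate this problem from ICA. First, conditional independence is expressed by zeros in the Hessian of the log-density, and these zeros appear only in the correct basis. Identification results in CRL select that basis by minimizing the number of edges, without an efficient way to find the minimizer. Second, the Hessian must itself be estimated. It is a nonparametric function of all $d$ observed coordinates, and regression on polynomials of fixed degree approximates it only to fixed accuracy. An algorithm that starts from such an estimate cannot afford an error bound that grows with $d$.

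To overcome these difficulties, we build on an argument of Yamada et al. (2026), which extends that of Li et al. (2025). The unknown Jacobian products in their second-derivative equations do not depend on the past state. Equations at different states can therefore be pooled, and a rank condition confines all mixing to intimate neighbors. Under linear mixing these products are constant everywhere, so the sample points of one distribution can supply all the variation. Our contributions are as follows. First, we prove a dimension-free quantitative form of this argument, which gives a convex test for the span of a clique. Second, we show that random combinations of coarsely estimated Hessians reveal every maximal clique, and that the resulting estimates can be refined in polynomial time. Third, we recover the sources and the network from these cliques, obtaining a polynomial-time algorithm for TCA and for general networks of bounded degree.

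## 2 Related Work

Methods for separating dependent sources differ in the dependence they allow and the guarantees they provide. Polynomial-time ICA algorithms use independence through moments or characteristic functions (Frieze et al., 1996; Goyal et al., 2014). Ribot et al. (2025) weaken independence to pairwise mean independence, which retains a pattern of vanishing cumulants. Markov networks generally have no such pattern. TCA combines the Chow–Liu algorithm with local optimization of a contrast (Bach and Jordan, 2003). Welch et al. (2024) use Hessians of the log-density to identify layers of a linearly mixed causal model with additive Gaussian noise, through quadratically constrained programs. Zhang et al. (2024), Li et al. (2025), and Yamada et al. (2026) allow nonlinear mixing, but need several distributions or time series and assume a solution with sufficiently few edges. Table 1 compares these results.

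Several ingredients of our algorithm have earlier sources. Lin (1997) separated independent components using Hessians of the log-density at different points. Fornasier et al. (2021) search for rank-one matrices in a span of Hessians, and Ba et al. (2024) sparsify given Hessians by manifold optimization. Our Hessian estimator is a penalized form of score matching (Hyvärinen, 2005). The use of rare Gaussian contractions to tolerate constant spectral error comes from tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). Alternating between estimating a function and estimating its relevant directions follows Hristache et al. (2001). The group describing the remaining ambiguity was studied for Gaussian models by Draisma et al. (2013).

**Table 1.** Comparison of closely related results.

| | Graph-dependent sources | One i.i.d. distribution | Nonlinear mixing | Polynomial-time guarantee |
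|---|---|---|---|---|
| Frieze et al.; Goyal et al. | × | ✓ | × | ✓ |
| Bach and Jordan | trees | ✓ | × | × |
| Welch et al. | additive Gaussian noise | ✓ | × | × |
| Zhang et al.; Li et al.; Yamada et al. | ✓ | × | ✓ | × |
| This work | bounded degree | ✓ | × | ✓ |

## 3 Problem Setup

**Observation model.** We observe independent copies of $x=Az+b$, where $d\ge2$ and both $A\in\mathbb R^{d\times d}$ and $b$ are unknown. The matrix $A$ is invertible, with no bound on its condition number.

**Latent dependence.** The source vector has a positive density $e^{-U}$. Its Markov network $G$ has an edge $\{i,j\}$ exactly when $\partial_i\partial_jU\not\equiv0$. Let $\mathcal N_i$ consist of $i$ and its neighbors. Let $\mathcal Q$ be the set of maximal cliques, and $\mathcal Q_i$ the set of those containing $i$. Every Hessian of $U$ belongs to

$$\mathcal S_G=\{M=M^\top: M_{ij}=0\text{ whenever }j\notin\mathcal N_i\}.$$

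**Remaining ambiguity.** A vertex $j\ne i$ is an *intimate neighbor* of $i$ if $\mathcal N_i\subseteq\mathcal N_j$ (Zhang et al., 2024). By maximality of the cliques, this is equivalent to $\mathcal Q_i\subseteq\mathcal Q_j$. Define the group

$$\mathcal T_G=\{T\text{ invertible}:T_{ij}=0\text{ unless }\mathcal N_i\subseteq\mathcal N_j\}.$$

For $T\in\mathcal T_G$ and $Q\in\mathcal Q$, the vector $(Tz)_Q$ is an invertible function of $z_Q$. Hence $Tz$ has the same Markov network as $z$, and the pair $(AT^{-1},Tz)$ produces the same observations. Our goal is to recover $z$ up to $\mathcal T_G$, translation, and permutation.

## 4 Identifiability and Complexity Analysis

The algorithm is given two constants $\Delta$ and $K$. The letters $c,C$ denote positive numbers depending only on these constants and may change between occurrences. We count real arithmetic operations, evaluations of elementary functions, and Gaussian draws.

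### 4.1 Recovery of Clique Subspaces

We first center and whiten the observations using preliminary samples. Appendix A.1 shows that we may then write $z=Wx$, where the singular values of $W$ lie in $[c,C]$. Let $w_i^\top$ be the rows of $W$, and put

$$V(x)=U(Wx),\qquad H(x)=\nabla^2V(x),\qquad \mathcal S=W^\top\mathcal S_GW.$$

For each $Q\in\mathcal Q$, let $P_Q$ be the orthogonal projector onto $\mathcal W_Q=\operatorname{span}\{w_i:i\in Q\}$. These subspaces are unchanged when $W$ is replaced by $TW$ with $T\in\mathcal T_G$.

**Theorem 1 (Recovery of clique subspaces).** *Assume the following conditions.*

**(i) Regularity.** *The function $U$ is $C^6$, and its partial derivatives of orders $2$ through $6$ are bounded by $K$. Moreover, $\operatorname{Var}h(z)\le K\,\mathbb E\|\nabla h(z)\|^2$ for every locally Lipschitz $h$.*

**(ii) Bounded degree.** *Every vertex of $G$ has at most $\Delta$ neighbors.*

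**(iii) Variation across states.** *For every $M\in\mathcal S_G$,*

$$\mathbb E\langle M,\nabla^2U(z)\rangle^2\ge K^{-1}\|M\|_F^2 .$$

*For any $\varepsilon\in(0,1)$, an algorithm using $(d/\varepsilon)^C$ samples and operations returns, with probability at least $0.9$, exactly one matrix $\hat Y_Q$ for each $Q\in\mathcal Q$. This matrix has $|Q|$ orthonormal columns and satisfies $\|\hat Y_Q\hat Y_Q^\top-P_Q\|\le\varepsilon$.*

Condition (iii) says quantitatively that the Hessians at different states span $\mathcal S_G$. It is the single-distribution counterpart of the rank conditions used in CRL. For independent sources, it follows from a lower bound on each $\operatorname{Var}(\partial_i^2U)$, which measures non-Gaussianity. Condition (i) requires neither log-concavity nor a parametric form. Remark 1 verifies all three conditions for a nonparametric family on every graph of bounded degree, with $K$ independent of $d$. Remark 2 explains why linear structural equation models must be excluded.

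### 4.2 Recovery of the Sources and the Markov Network

We next intersect the clique subspaces. The intersections determine both the graph and each source's remaining ambiguity.

**Theorem 2 (Recovery of the sources and the network).** *Under Conditions (i)–(iii), an algorithm using $(d/\varepsilon)^C$ samples and operations returns a matrix $\hat W$ and a graph $\hat G$ with the following property. With probability at least $0.9$, there are a permutation matrix $\Pi$ and $T\in\mathcal T_G$ such that*

$$\|\hat WA-\Pi T\|\le\varepsilon,\qquad \|T\|,\ \|T^{-1}\|\le C,$$

*and $\hat G$ is $G$ relabeled by $\Pi$.*

In a tree with at least three vertices, only leaves have intimate neighbors. Theorem 2 therefore recovers each internal source up to scale, and each leaf up to scale and addition of a multiple of its parent. This is the leaf ambiguity noted by Bach and Jordan (2003). In a graph without intimate neighbors, such as a cycle of length at least four, $T$ is diagonal. Full proofs appear in Appendix A.

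## 5 Learning Framework

The algorithm estimates Hessians, finds rough clique subspaces, and uses those subspaces to improve its Hessian estimates. Every round uses fresh samples. Each threshold $C$ below is at least twice the value needed in the corresponding feasibility argument.

**Hessian estimation.** Take a dictionary $\Phi=(\phi_1,\dots,\phi_m)$ and parameters $\xi\in(0,1)$ and $\Lambda\ge2$. Write $g_\theta=\theta^\top\Phi$. For a direction $v$, define

$$\hat\theta_v=\arg\min_\theta\ \widehat{\mathbb E}\big[g_\theta^2-2\partial_vg_\theta+\xi^2\|\nabla^2g_\theta\|_F^2\big]+\frac{\xi^2}{\Lambda^2}\|\theta\|^2. \tag{1}$$

The solution is linear in $v$, so $F(x)v=\nabla g_{\hat\theta_v}(x)$ defines a matrix field. At fresh points $x_1,\dots,x_N$, find symmetric matrices $\hat H_t$ satisfying the convex constraint

$$\frac1N\sum_t(\hat H_t-F(x_t))^\top(\hat H_t-F(x_t))\preceq C\xi I. \tag{2}$$

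For a constant $R$ fixed in Lemma 5, pool these matrices into the convex set

$$\mathcal K=\Big\{\frac1N\sum_ta_t\hat H_t:\ \frac1N\sum_ta_t^2\le R^2\Big\}. \tag{3}$$

Throughout, $\operatorname{dist}$ denotes distance in operator norm. We write $\mathcal B_r$ for the standard Frobenius-orthonormal basis of symmetric $r\times r$ matrices.

**Initialization.** Use monomials of fixed degree to estimate the Hessians to a small constant accuracy $\gamma$. Repeatedly draw

$$M=N^{-1/2}\sum_t\nu_t\hat H_t,\qquad \nu\sim N(0,I_N).$$

For every $r\le\min(d,\Delta+1)$, let $Y$ contain the top $r$ orthonormal eigenvectors of $M$. Accept $Y$ if

$$\operatorname{dist}(YBY^\top,\mathcal K)\le C\gamma\quad\text{for all }B\in\mathcal B_r. \tag{4}$$

Process the accepted matrices in decreasing order of $r$. Keep $Y$ unless a previously kept $Y'$ satisfies $\|(I-Y'Y'^\top)Y\|\le c_1/2$, where $c_1$ is the separation constant in (9).

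**Refinement.** Given estimates $\hat Y_Q$ with error at most $\eta$, first find matrices $\tilde Y_Q$ such that

$$\|\tilde Y_Q-\hat Y_Q\|\le2\eta,\qquad \sum_Q\tilde Y_Q\tilde Y_Q^\top\preceq CI. \tag{5}$$

The second constraint prevents the errors of many cliques from aligning. Re-estimate the Hessians with $\xi=\eta^3$, using the dictionary

$$x^\alpha\cos(\omega^\top\tilde Y_Q^\top x),\qquad x^\alpha\sin(\omega^\top\tilde Y_Q^\top x),\qquad |\alpha|\le3,\ \ \omega\in\Omega_\xi, \tag{6}$$

where $\Omega_\xi$ is the frequency grid of Lemma 2 in dimension $|Q|$. For each $\hat Y=\hat Y_Q$, find $D$ with $\|D\|\le2\eta$ and

$$\operatorname{dist}\big(\hat YB\hat Y^\top+DB\hat Y^\top+\hat YBD^\top,\mathcal K\big)\le C\eta^{3/2}\quad\text{for all }B\in\mathcal B_{|Q|}. \tag{7}$$

Replace $\hat Y$ by an orthonormal basis for the columns of $\hat Y+D$, and halve $\eta$.

**Graph estimation.** Label each source by the maximal cliques containing it, and join two sources when their labels intersect. Appendix A.6 computes these labels and the demixing matrix by thresholded eigendecompositions.

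## 6 Discussion and Conclusion

Our result has several limitations. The exponent depends on $\Delta$ and $K$ and is very large. We report no experiments and make no claim of practical efficiency. The mixing is linear and noiseless, and the Poincaré inequality excludes polynomial tails. Condition (iii) is sufficient for identification, but we do not claim that it is necessary. It remains open whether the exponent can be made independent of $K$.

We have shown that, under smoothness and variation conditions, linearly mixed sources with an unknown bounded-degree Markov network can be learned in polynomial time. Variation across states, previously used to prove identifiability, also makes the search for the sparse basis tractable. It allows edge-count minimization to be replaced by convex tests on individual cliques.

## A Proofs

### A.1 Preliminaries

Conditions (i)–(iii) are assumed until Appendix A.7. For a scalar, vector, or matrix field $h$, write $\|h\|_2=(\mathbb E\|h(x)\|_F^2)^{1/2}$. We use three published results.

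**(P1)** A Poincaré inequality with constant $K$ implies $\mathbb E\exp(|u^\top(z-\mathbb Ez)|/C)\le C$ for every unit vector $u$ (Bakry et al., 2014).

**(P2)** For symmetric $d\times d$ matrices $A_t$ and independent standard Gaussians $\nu_t$, we have $\mathbb E\|\sum_t\nu_tA_t\|\le(2\|\sum_tA_t^2\|\log 2d)^{1/2}$ (Tropp, 2015).

**(P3)** For bounded continuous $h:\mathbb R\to\mathbb R$ and $\kappa,\zeta>0$, some polynomial $p$ satisfies $|p(t)-h(t)|\le\zeta e^{\kappa|t|}$ for all $t$. This is Bernstein's weighted approximation theorem (Lubinsky, 2007).

By (P1), all functions of polynomial growth are integrable. The integrations by parts below therefore follow by inserting smooth cutoffs.

**Whitening.** We have $\|\nabla^2U\|\le(\Delta+1)K$. For unit $u$, the Poincaré inequality gives $\operatorname{Var}(u^\top z)\le K$. Integration by parts gives $\operatorname{Cov}(u^\top z,\partial_uU)=1$ and $\mathbb E(\partial_uU)^2=\mathbb E\partial_u^2U\le C$. Thus $\operatorname{Var}(u^\top z)\ge c$.

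By (P1) and Chebyshev's inequality, empirical centering and whitening from $d^C$ samples give

$$\|\mathbb Ex\|\le1,\qquad I/2\preceq\operatorname{Cov}(x)\preceq2I$$

with probability $0.99$. This bound is independent of $A$, since empirical whitening is affine-invariant up to rotation. Translating $z$ does not affect our conditions, so we may write $z=Wx$. The covariance bounds place the singular values of $W$ in $[c,C]$. Consequently, $x$ satisfies a Poincaré inequality with constant $C$, its unit linear forms have bounded exponential moments, and $\|H(x)\|\le C$.

**Clique geometry.** If $y=W^\top\beta$ and $J\subseteq[d]$, then

$$c\|\beta_{J^c}\|\le\operatorname{dist}\big(y,\operatorname{span}\{w_i:i\in J\}\big)\le C\|\beta_{J^c}\|. \tag{8}$$

Each clique has at most $\Delta+1$ vertices, and each vertex belongs to at most $2^\Delta$ maximal cliques. It follows that

$$\|(I-P_{Q'})P_Q\|\ge c_1\quad(Q\ne Q'),\qquad \sum_QP_Q\preceq CI. \tag{9}$$

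For the first bound, apply (8) to $w_i$ with $i\in Q\setminus Q'$. For the second, use $\|P_Qy\|^2\le C\sum_{i\in Q}(w_i^\top y)^2$. Also, $YBY^\top\in\mathcal S$ whenever $B$ is symmetric and the columns of $Y$ lie in one $\mathcal W_Q$.

The following estimate lets us sum local errors without a factor depending on $d$. Suppose that $\sum_QZ_QZ_Q^\top\preceq CI$ and $h(x)=\sum_Qu_Qh_Q(Z_Q^\top x)$. Then, pointwise,

$$\|\nabla h\|^2\le C\sum_Qu_Q^2\|\nabla h_Q\|^2,\qquad \|\nabla^2h\|_F^2\le C\sum_Qu_Q^2\|\nabla^2h_Q\|_F^2. \tag{10}$$

Indeed, the concatenation $Z=[Z_Q]_Q$ has bounded norm, while $\nabla h=Z(u_Q\nabla h_Q)_Q$ and $\nabla^2h=Z\operatorname{diag}(u_Q\nabla^2h_Q)Z^\top$.

Call a function $f\in C^5(\mathbb R^r)$, with $r\le\Delta+1$, *regular* if $f(0)=0$ and its derivatives of orders $1$ through $5$ are bounded by $C$.

**Lemma 1 (Local form of directional derivatives).** *Let each $Y_Q\in\mathbb R^{d\times|Q|}$ have columns in $\mathcal W_Q$ and singular values in $[1/2,1]$. For every unit $v$, there are regular functions $f_Q$ and numbers $u_Q$ with $\sum_Qu_Q^2\le C$ such that*

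$$\partial_vV(x)=\mathrm{const}+\sum_Qu_Qf_Q(Y_Q^\top x).$$

*Proof.* Möbius inversion gives $U=\sum_JU_J$, where

$$U_J(z)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}U(z_{J'},0).$$

If $J$ contains nonadjacent vertices $i,j$, then $U_J=0$ because $\partial_i\partial_jU\equiv0$. Assign each remaining term to a maximal clique containing $J$. Since $z_Q$ is a bounded linear function of $Y_Q^\top x$, we obtain $V=\sum_Q\psi_Q(Y_Q^\top x)$ with derivatives of orders $2$ through $6$ bounded by $C$.

Take $u_Q=\|Y_Q^\top v\|$. Let $f_Q$ be the derivative of $\psi_Q$ in the unit direction of $Y_Q^\top v$, minus its value at zero, with $f_Q=0$ if $u_Q=0$. Finally, $Y_QY_Q^\top\preceq P_Q$, so (9) bounds $\sum_Qu_Q^2$. ∎

### A.2 Estimation of the Hessians

We first construct dictionaries that approximate every directional derivative of $V$. We then show that (1) and (2) convert these approximations into Hessian estimates.

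**Lemma 2 (Trigonometric approximation).** *For $\xi\in(0,1)$ and $r\le\Delta+1$, there is an explicit set $\Omega_\xi\subset\mathbb R^r$ containing zero, whose size and frequency norms are at most $(2/\xi)^C$, with the following property. Every regular $f$ has a trigonometric approximation $f^\circ$ with frequencies in $\Omega_\xi$, coefficients at most $(2/\xi)^C$, and derivatives of orders $1$ through $5$ bounded by $C$, such that*

$$\mathbb E\|\nabla(f-f^\circ)(Y^\top x)\|^2\le\xi^2\quad\text{whenever }\|Y\|\le1.$$

*Proof.* Let $L=C/\xi$. Multiply $f$ by $\chi(\cdot/L)$, where $\chi$ is a fixed smooth cutoff equal to one on $[-1,1]^r$ and supported in $(-2,2)^r$. Extend the product with period $4L$. It is bounded by $CL$, and its derivatives of orders $1$ through $5$ are bounded by $C$.

Convolve it with the product Fejér kernel of order $k=\lceil C\xi^{-3}\rceil$. Positive averaging preserves these bounds. Since the gradient is Lipschitz, convolution changes it by at most $CL\log(k)/k\le\xi/2$ uniformly. Outside $[-L,L]^r$, the gradient difference from $f$ is bounded by $C$, and $Y^\top x$ lies there with probability at most $C/L^2$. ∎

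**Definition (Adequate dictionary).** A dictionary $\Phi$ of size $m$ is *$(\xi,\Lambda)$-adequate* if the following hold.

1. We have $\Lambda\ge\max(m,d)$. Each entry $\phi$ is smooth, has derivatives of polynomial growth, and satisfies $\mathbb E(|\phi|+\|\nabla\phi\|+\|\nabla^2\phi\|_F)^4\le\Lambda$.
2. For every unit $v$, some $\|\theta\|\le\Lambda$ satisfies $\|g_\theta-\partial_vV\|_2\le C\xi$ and $\|\nabla^2g_\theta\|_2\le C$.

The constants $C$ here do not depend on $\xi$.

**Lemma 3 (Two adequate dictionaries).**

*(a) For each $\xi\in(0,1)$, there is $k=k(\xi,\Delta,K)$ such that the monomials of degree at most $k$ are $(\xi,\Lambda)$-adequate, with $\Lambda=d^{C(\xi,\Delta,K)}$.*

*(b) Let $Y_Q$ be as in Lemma 1, and let $\eta\le1/4$. If $\|\tilde Y_Q-Y_Q\|\le3\eta$ and $\sum_Q\tilde Y_Q\tilde Y_Q^\top\preceq CI$, then (6) is $(\eta^3,(d/\eta)^C)$-adequate.*

*Proof.* Fix a unit $v$ and use the representation in Lemma 1. Both dictionaries contain constants, and $\mathbb E\partial_vV=0$. After centering an approximant, the Poincaré inequality bounds its $L^2$ error by the error in its gradient. By Lemma 2 and (10), replacing every $f_Q$ by $f_Q^\circ$ causes gradient error at most $C\xi$.

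For (a), take $Y_Q$ orthonormal. Choose $\kappa>0$ so that $\mathbb E\exp(2\kappa|\omega^\top Y_Q^\top x|)\le C$ for all $\omega\in\Omega_\xi$. Apply (P3) to the second derivatives of sine and cosine, and integrate twice, matching values and slopes at zero. This gives polynomials whose first and second derivatives differ from those of sine and cosine by an arbitrarily small multiple of $e^{\kappa|t|}$.

The number of frequencies, their norms, and the coefficient bounds depend only on $\xi,\Delta,K$. We therefore obtain polynomials $p_Q$, with degrees and coefficients bounded in terms of these quantities, such that

$$\mathbb E\big[\|\nabla(p_Q-f_Q^\circ)\|^2+\|\nabla^2(p_Q-f_Q^\circ)\|_F^2\big](Y_Q^\top x)\le\xi^2.$$

By (10), the centered version of $\sum_Qu_Qp_Q(Y_Q^\top x)$ satisfies both approximation requirements. Expanding it in monomials gives the coefficient bound, and (P1) gives the moment bound.

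For (b), put $\xi=\eta^3$, $D_Q=Y_Q-\tilde Y_Q$, and

$$h_Q(a,b)=\sum_{j=0}^3\frac1{j!}\nabla^jf_Q^\circ(a)[b^{\otimes j}].$$

The function $h_Q(\tilde Y_Q^\top x,D_Q^\top x)$ lies in the span of (6), with coefficients at most $(d/\eta)^C$. Taylor's theorem and the derivative bounds give

$$\big\|\nabla_{a,b}\big(f_Q^\circ(a+b)-h_Q(a,b)\big)\big\|\le C\|b\|^3,\qquad \|\nabla_{a,b}^2h_Q\|_F\le C(1+\|b\|^3).$$

We have $\mathbb E\|D_Q^\top x\|^6\le C\eta^6$. Moreover, $Z_Q=[\tilde Y_Q,D_Q]$ satisfies the hypothesis of (10), because $D_QD_Q^\top\preceq2P_Q+2\tilde Y_Q\tilde Y_Q^\top$. Thus $\sum_Qu_Qh_Q(Z_Q^\top x)$ has gradient error at most $C\eta^3$ and second-derivative norm at most $C$. Its mean, the dictionary size, and the required moments are at most $(d/\eta)^C$. ∎

Call a batch $(x_t,\hat H_t)_{t\le N}$ *$\gamma$-accurate* if the $\hat H_t$ are symmetric and

$$\frac1N\sum_t(\hat H_t-H(x_t))^2\preceq\gamma^2I,\qquad \frac1N\sum_t\langle M,\nabla^2U(Wx_t)\rangle^2\ge\frac{\|M\|_F^2}{2K}\quad(M\in\mathcal S_G). \tag{11}$$

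**Lemma 4 (Accuracy of the Hessian estimator).** *For a $(\xi,\Lambda)$-adequate dictionary, (1) and (2) produce a $C\sqrt\xi$-accurate batch with probability at least $1-\delta$, using $(\Lambda/\xi)^C/\delta$ samples.*

*Proof.* Put $\mu=\xi^2/\Lambda^2$. Integration by parts gives $\mathbb E\partial_vg=\mathbb E[g\,\partial_vV]$. After adding a constant, the population objective in (1) is therefore

$$J(\theta)=\|g_\theta-\partial_vV\|_2^2+\xi^2\|\nabla^2g_\theta\|_2^2+\mu\|\theta\|^2.$$

Let $\hat J$ be the empirical objective plus the same constant. By Chebyshev's inequality, its quadratic coefficient matrix has error at most $\mu/4$, and $\widehat{\mathbb E}\nabla\Phi$ has error at most $\xi\sqrt\mu/2$, both in operator norm. Simultaneously for all unit $v$ and all $\theta$,

$$|\hat J(\theta)-J(\theta)|\le\tfrac14\mu\|\theta\|^2+\xi\sqrt\mu\,\|\theta\|\le\tfrac12J(\theta)+\xi^2.$$

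Comparison with the adequate approximant gives $J(\hat\theta_v)\le C\xi^2$. Set $e=g_{\hat\theta_v}-\partial_vV$. Lemma 1 and (10) bound $\|\nabla^2\partial_vV\|_2$, so

$$\|e\|_2\le C\xi,\qquad \|\nabla^2e\|_2\le C,\qquad \|\hat\theta_v\|\le C\Lambda.$$

Let $\mathcal Le=\operatorname{tr}\nabla^2e-\nabla V^\top\nabla e$. Integration by parts and the identity $\nabla\mathcal Le=\mathcal L\nabla e-H\nabla e$ give

$$\|\nabla e\|_2^2=-\mathbb E[e\,\mathcal Le],\qquad \|\mathcal Le\|_2^2=\|\nabla^2e\|_2^2+\mathbb E[\nabla e^\top H\nabla e].$$

Hence $\|\nabla e\|_2^4\le C\xi^2(1+\|\nabla e\|_2^2)$, which implies $\|\nabla e\|_2^2\le C\xi$. Since $\nabla e=(F-H)v$,

$$\mathbb E(F-H)^\top(F-H)\preceq C\xi I.$$

The entries of $F-H$ have fourth moments at most $\Lambda^C$. Chebyshev's inequality transfers this bound to the fresh points and also transfers Condition (iii), giving the second part of (11). The true Hessians are now feasible for (2). For any feasible solution, the triangle inequality applied to $((\hat H_t-H(x_t))v)_t$ gives the first part of (11). ∎

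**Lemma 5 (Pooling across states).** *There is a constant $R$ such that the following hold for every $\gamma$-accurate batch.*

*(a) Every element of $\mathcal K$ is within $R\gamma$ of $\mathcal S$.*

*(b) Every $S\in\mathcal S$ with $\|S\|_F\le\sqrt{\Delta+1}$ is within $R\gamma$ of an element of $\mathcal K$ whose weights satisfy $N^{-1}\sum_ta_t^2\le R^2/4$.*

*Proof.* Give $\mathbb R^N$ the normalized norm $(N^{-1}\sum_ta_t^2)^{1/2}$. By (11), the adjoint of the map

$$a\mapsto\frac1N\sum_ta_t\nabla^2U(Wx_t)\in\mathcal S_G$$

is bounded below by $(2K)^{-1/2}$. The map therefore has a right inverse of norm at most $\sqrt{2K}$. Since $W$ is well conditioned, each $S$ in (b) equals $N^{-1}\sum_ta_tH(x_t)$ for weights of bounded norm. Let $R$ be twice that bound. For any weights of norm at most $R$, Cauchy–Schwarz and (11) give

$$\Big\|\frac1N\sum_ta_t(\hat H_t-H(x_t))\Big\|\le R\gamma.$$

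This proves both statements. ∎

### A.3 Identification of Cliques from Approximate Hessians

The next lemma is the quantitative form of the product-zero constraints used by Zhang et al. (2024) and Yamada et al. (2026).

**Lemma 6 (Soundness of the clique test).** *Let $Y\in\mathbb R^{d\times r}$, with $r\le\Delta+1$, have singular values in $[1/2,2]$. Suppose that $\operatorname{dist}(YBY^\top,\mathcal S)\le\tau\le c$ for all $B\in\mathcal B_r$.*

*(a) Some $Q\in\mathcal Q$ with $|Q|\ge r$ satisfies $\|(I-P_Q)Y\|\le C\sqrt\tau$.*

*(b) If $Q\in\mathcal Q$ has $|Q|=r$ and $\|(I-P_Q)Y\|\le c$, then $\|(I-P_Q)Y\|\le C\tau$.*

*Proof.* Let $Z=W^{-\top}Y$, with rows $\rho_i^\top$. Its singular values lie in $[c,C]$, and each $ZBZ^\top$ is within $C\tau$ of $\mathcal S_G$. A row's Euclidean norm is at most the operator norm, so

$$\sum_{j\notin\mathcal N_i}(\rho_i^\top B\rho_j)^2\le C\tau^2.$$

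Sum over $B\in\mathcal B_r$ and use

$$\sum_B(\rho_i^\top B\rho_j)^2=\tfrac12\big(\|\rho_i\|^2\|\rho_j\|^2+(\rho_i^\top\rho_j)^2\big).$$

For a constant $C_2$, this gives

$$\|\rho_i\|^2\sum_{j\notin\mathcal N_i}\|\rho_j\|^2\le C_2\tau^2\quad\text{for every }i. \tag{12}$$

For (a), let $\beta$ be the first column of $Z$, and choose $S\in\mathcal S_G$ within $C\tau$ of $\beta\beta^\top$. Each row of $S$ has at most $\Delta+1$ nonzero entries. Therefore

$$c\le\|\beta\|^2\le(\Delta+1)\big(\max_i\|\rho_i\|^2+C\tau\big)+C\tau.$$

Some $i$ thus has $\|\rho_i\|\ge c$. By (12), the rows outside $\mathcal N_i$ have total squared norm at most $C\tau^2$.

Also by (12), the indices $j$ with $\|\rho_j\|^4>C_2\tau^2$ form a clique. Extend it to a maximal clique $Q$. Each of the at most $\Delta+1$ rows in $\mathcal N_i\setminus Q$ has squared norm at most $C\tau$. Hence $\|Z_{Q^c}\|\le C\sqrt\tau$, and (8) proves the bound. Since this bound is below the smallest singular value of $Y$, we have $|Q|\ge r$.

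For (b), (8) shows that $\|Z_{Q^c}\|$ is small. The square matrix $Z_Q$ consequently has smallest singular value at least $c$, so $\|\rho_i\|\ge c$ for every $i\in Q$. By maximality, each $j\notin Q$ is nonadjacent to some $i\in Q$. Summing (12) over $i\in Q$ gives $\|Z_{Q^c}\|_F\le C\tau$. Apply (8) again. ∎

### A.4 Initialization

We now show that a constant-accuracy batch reveals all maximal cliques after polynomially many random draws.

**Lemma 7 (Initial recovery).** *Given a $\gamma$-accurate batch with $\gamma\le c$, initialization with $d^{C/\gamma^2}$ draws succeeds with probability at least $0.99$. It keeps exactly one orthonormal $\hat Y_Q\in\mathbb R^{d\times|Q|}$ for each $Q\in\mathcal Q$, and $\|(I-P_Q)\hat Y_Q\|\le C\sqrt\gamma$.*

*Proof.* Write $M(\nu)=N^{-1/2}\sum_t\nu_t\hat H_t$ and $\ell=\sqrt{\log2d}$. By (11), $N^{-1}\sum_t\hat H_t^2\preceq CI$. By (P2) and Markov's inequality, the symmetric set

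$$\mathcal A=\{\nu:\|M(\nu)\|\le C\ell\}$$

has Gaussian probability at least $1/2$.

Fix $Q$. Lemma 5(b), applied to $P_Q\in\mathcal S$, gives weights $a$ with $\|N^{-1}\sum_ta_t\hat H_t-P_Q\|\le R\gamma$. Set $\nu_0=\ell a/(\gamma\sqrt N)$, so that $\|\nu_0\|\le R\ell/\gamma$. Symmetry of $\mathcal A$ implies

$$\Pr(\nu\in\nu_0+\mathcal A)=e^{-\|\nu_0\|^2/2}\,\mathbb E\big[1_{\mathcal A}(\nu)\cosh(\nu_0^\top\nu)\big]\ge\tfrac12(2d)^{-R^2/(2\gamma^2)}.$$

On this event, $\|(\gamma/\ell)M(\nu)-P_Q\|\le C\gamma$. The top $|Q|$ eigenvalues of the scaled matrix are at least $1/2$. Multiplying their eigenvector equation by $I-P_Q$ gives $\|(I-P_Q)Y\|\le C\gamma$.

Each $YBY^\top$ is then within $C\gamma$ of $(P_QY)B(P_QY)^\top\in\mathcal S$. Thus $Y$ passes (4) by Lemma 5(b). There are at most $2^\Delta d$ maximal cliques, so the stated number of draws produces such a candidate for all of them with probability at least $0.99$.

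Conversely, Lemmas 5(a) and 6(a) place every accepted $Y$ within $C\sqrt\gamma$ of some $\mathcal W_Q$ with $|Q|\ge r$. Say that $Y$ *represents* $Q$ if $|Q|=r$. In that case $\|YY^\top-P_Q\|\le C\sqrt\gamma$.

Assume inductively that the matrices kept so far represent distinct maximal cliques, and consider the next $Y$ with its clique $Q$. If $|Q|>r$, a candidate representing $Q$ was processed earlier. A representative of $Q$ has therefore been kept, and $Y$ is discarded. If $|Q|=r$, the separation in (9) shows that $Y$ is discarded exactly when a representative of $Q$ has already been kept. The induction proves the claim. ∎

### A.5 Refinement and Proof of Theorem 1

**Lemma 8 (Contraction of the error).** *There is $\eta_0>0$, depending only on $\Delta,K$, with the following property. Suppose that every $\hat Y_Q$ is orthonormal and $\|(I-P_Q)\hat Y_Q\|\le\eta\le\eta_0$. With probability at least $1-\delta$, one refinement round reduces all these errors to at most $\eta/2$, using $(d/\eta)^C/\delta$ samples.*

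*Proof.* Set $Y_Q=P_Q\hat Y_Q$. These matrices satisfy the hypotheses of Lemma 1 and are feasible for (5), by (9). Every solution of (5) has $\|\tilde Y_Q-Y_Q\|\le3\eta$. Lemmas 3(b) and 4 therefore give a $C\eta^{3/2}$-accurate batch.

For $D=Y_Q-\hat Y_Q$, the matrix tested in (7) is

$$Y_QBY_Q^\top-DBD^\top.$$

Its first term belongs to $\mathcal S$ and has Frobenius norm at most one. Its second has operator norm at most $\eta^2$. Lemma 5(b) shows that (7) is feasible.

Now let $D$ be any feasible solution, and put $Y'=\hat Y_Q+D$. Lemma 5(a) gives

$$\operatorname{dist}(Y'BY'^\top,\mathcal S)\le C\eta^{3/2}+4\eta^2.$$

Moreover, $Y'$ has singular values in $[1/2,2]$ and $\|(I-P_Q)Y'\|\le3\eta$. Lemma 6(b) improves the last bound to $C\eta^{3/2}$. Orthonormalization costs at most a factor of two. Choose $\eta_0$ so that the result is at most $\eta/2$. ∎

*Proof of Theorem 1.* Choose a constant $\gamma$ small enough for Lemma 7 to give error at most $\eta_0$. Lemmas 3(a) and 4 produce a $\gamma$-accurate batch from $d^C$ samples with probability at least $0.99$. Apply Lemma 8 for $O(\log(2/\varepsilon))$ rounds, allotting total failure probability $0.01$. Together with whitening and the Gaussian draws, the failure probability is at most $0.04$. Subspaces of equal dimension satisfy $\|\hat Y_Q\hat Y_Q^\top-P_Q\|=\|(I-P_Q)\hat Y_Q\|$, which gives the stated accuracy.

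All dictionaries and batches have size $(d/\varepsilon)^C$. Problem (1) is a linear system. Problems (2), (4), (5), and (7) are semidefinite feasibility problems of polynomial size, with the weights in (3) as additional variables where needed. Their variables are polynomially bounded. The slack in the thresholds and in Lemma 5(b) leaves a ball of inverse-polynomial radius around each feasible point used above. The ellipsoid method therefore finds feasible points in polynomial time (Grötschel et al., 1988). In (4), we accept a candidate only if such a point is found. ∎

### A.6 Recovery of the Sources and the Markov Network

*Proof of Theorem 2.* Apply Theorem 1 with accuracy $\varepsilon'=c\varepsilon/\sqrt d$. For a nonempty family $\mathcal D\subseteq\mathcal Q$, define

$$\mathcal I_{\mathcal D}=\bigcap_{Q\in\mathcal D}\mathcal W_Q=\operatorname{span}\{w_i:\mathcal Q_i\supseteq\mathcal D\},$$

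$$\mathcal J_{\mathcal D}=\sum_{Q\notin\mathcal D}\mathcal I_{\mathcal D\cup\{Q\}}=\operatorname{span}\{w_i:\mathcal Q_i\supsetneq\mathcal D\}.$$

Only families of size at most $2^\Delta$ can have nonzero intersection, so there are polynomially many families to examine. The space $\mathcal Y_{\mathcal D}=\mathcal I_{\mathcal D}\cap\mathcal J_{\mathcal D}^\perp$ has dimension $|\{i:\mathcal Q_i=\mathcal D\}|$.

These spaces can be computed stably. The matrix $\sum_{Q\in\mathcal D}(I-P_Q)$ has kernel $\mathcal I_{\mathcal D}$, and (8) bounds its nonzero eigenvalues below by $c$. The space $\mathcal J_{\mathcal D}$ is the range of the sum of the projectors onto the nonzero $\mathcal I_{\mathcal D\cup\{Q\}}$, of which there are at most $C$. For a unit $y\in\mathcal J_{\mathcal D}$, the quadratic form of this sum is at least

$$\max_{i:\,\mathcal Q_i\supsetneq\mathcal D}\frac{(w_i^\top y)^2}{\|w_i\|^2}\ge c,$$

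because at most $\Delta+1$ well-conditioned vectors span $\mathcal J_{\mathcal D}$. Standard perturbation of spectral projectors across a gap now gives the exact dimension of each $\mathcal Y_{\mathcal D}$ and its projector to error $C\varepsilon'$.

Output an orthonormal basis of each estimated $\mathcal Y_{\mathcal D}$ as rows labeled $\mathcal D$. Match these rows with the vertices satisfying $\mathcal Q_i=\mathcal D$, which defines $\Pi$. Two vertices are adjacent exactly when they share a maximal clique, so joining rows with intersecting labels recovers $G$.

Project every output row onto its true $\mathcal Y_{\mathcal D}$. Each row moves by at most $C\varepsilon'$, and the projected matrix has the form $\Pi TW$. Here $T_{ij}=0$ unless $\mathcal Q_i\subseteq\mathcal Q_j$, and the entries of $T$ are bounded by $C$.

Group vertices with equal $\mathcal Q_i$, so that $T$ is block triangular. Within one group, a combination of projected rows with a unit coefficient vector has norm at least $1/2$ and is orthogonal to $\mathcal J_{\mathcal D}$. By (8), the corresponding diagonal block of $T$ has smallest singular value at least $c$. Thus $T\in\mathcal T_G$.

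Row $i$ of $T^{-1}$ is obtained by inverting the principal submatrix on $\{j:\mathcal Q_i\subseteq\mathcal Q_j\}\subseteq\mathcal N_i$. This submatrix has bounded size, bounded entries, and diagonal blocks with bounded inverses. Both $T$ and $T^{-1}$ therefore have bounded entries and at most $\Delta+1$ nonzero entries in each row and column. Their norms are at most $C$.

Finally, compose the output with the whitening matrix to obtain $\hat W$. Then $\|\hat WA-\Pi T\|\le C\sqrt d\,\varepsilon'\le\varepsilon$. ∎

### A.7 Scope of the Variation Condition

**Remark 1 (The conditions hold uniformly in the dimension).** Let $h=\langle M,\nabla^2U\rangle$, which is a sum of functions of cliques. Color $G$ with at most $(\Delta+1)^3$ colors so that vertices of the same color are at distance at least four. For one color, the blocks $z_{\mathcal N_i}$ are conditionally independent given the remaining coordinates, and $h$ is additive over those blocks. Averaging over colors gives

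$$\mathbb Eh^2\ge(\Delta+1)^{-3}\sum_i\mathbb E\operatorname{Var}\big(h\mid z_{\mathcal N_i^c}\big). \tag{13}$$

For any graph of degree at most $\Delta$, consider

$$U(z)=\mathrm{const}+\tfrac12\|z\|^2+\lambda\sum_i\cos z_i+\lambda\sum_{\{i,j\}\in G}\cos z_i\cos z_j,\qquad \lambda=\frac1{4\Delta+2}.$$

Since $\nabla^2U\succeq I/2$, the Bakry–Émery criterion gives the Poincaré inequality (Bakry et al., 2014), and Condition (i) holds.

As a function of $z_{\mathcal N_i}$, $h$ contains the modes $-\lambda M_{ii}\cos z_i$ and $2\lambda M_{ij}\sin z_i\sin z_j$ for neighbors $j$. On $[0,2\pi]^{\mathcal N_i}$, these are orthogonal to one another and to all remaining terms. The conditional density is bounded below on this cube by a constant depending only on $\Delta$. Hence the $i$th conditional variance in (13) is at least $c\sum_jM_{ij}^2$, proving Condition (iii).

One may also add an arbitrary potential of $C^6$ norm at most $\delta$ to each maximal clique. For sufficiently small $\delta=\delta(\Delta)$, strong convexity and the density bound persist. The sum in (13) is then at least $(c-C\delta^2)\|M\|_F^2$, with constants depending only on $\Delta$. The conditions thus hold on a nonparametric family, with $K$ depending only on $\Delta$.

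**Remark 2 (Linear structural equations).** Suppose that $Lz$ has independent coordinates for some invertible $L$. All Hessians of $U$ then lie in the span of the $d$ outer products of the rows of $L$. If $G$ has an edge, then $\dim\mathcal S_G>d$, and Condition (iii) fails. In this case the same observations are also a linear mixture of independent sources, so their distribution does not determine the network. This is the static counterpart of the rank bound for additively separable transitions in Yamada et al. (2026, Remark 1).
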